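# The Number of Random Bits Needed for Online Job Scheduling under Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the repeated scheduling of $n$ jobs on one machine under fixed precedence constraints, where the processing times are revealed after each trial. Fujita, Hatano, Kijima and Takimoto gave a deterministic player whose loss is asymptotically within a factor $2-2/(n+1)$ of the best fixed schedule. With unlimited randomness and computation, the factor is $1$. We determine how much randomness separates the two. If the player's only random act is to pick one of $k$ deterministic strategies before the first trial, then the optimal worst-case factor is $1+\Theta(\min\{1,\sqrt{(\log n)/k}\})$, for all $k$ up to a fixed power of $n$. The factor tends to $2$ if and only if $k=o(\log n)$. Thus $\log_2\log n+2\log_2(1/\varepsilon)\pm O(1)$ random bits in total are necessary and sufficient for the factor $1+\varepsilon$. A single bit gives $2-\widetilde\Theta(1/\sqrt{\log n})$. Without precedence constraints, the number of bits needed is bounded independently of $n$.

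## 1 Introduction

Minimizing the total completion time on one machine under precedence constraints is a classical NP-hard problem [15]. Fujita et al. [10] introduced a repeated version, in which the same jobs are scheduled every day before that day's processing times are known.

We recall their formulation. The set of jobs is $[n]=\{1,\dots,n\}$. A schedule is a permutation vector $\sigma$, in which the *rank* $\sigma_i$ counts job $i$ and the jobs run after it. For processing times $\ell$, the total completion time is $\sigma\cdot\ell$. An acyclic set $\mathcal A$ of precedence constraints induces a partial order, and we write $i\prec j$ if $j$ must be run before $i$. So $\sigma$ is *feasible* if $i\prec j$ implies $\sigma_i<\sigma_j$. Let $\mathcal S$ be the set of feasible schedules and $K$ its convex hull.

At trial $t=1,\dots,T$, the player chooses $\sigma_t\in\mathcal S$ and then sees $\ell_t\in[0,1]^n$. Its performance is measured by
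$$\alpha\text{-Regret}=\mathbb E\sum_{t=1}^T\sigma_t\cdot\ell_t-\alpha\min_{\sigma\in\mathcal S}\sum_{t=1}^T\sigma\cdot\ell_t .$$
The algorithm of [10] has $\alpha$-regret $O(n^2\sqrt T)$ for $\alpha=2-2/(n+1)$, and its authors point out that it needs no randomization. No deterministic player has a smaller worst-case factor, whatever its running time (see Section 3). This suggests a question: *how many random bits does it take to do better?*

A *$k$-seed player* is a list of $k$ deterministic players, one of which is drawn uniformly before the first trial. A player that uses $b$ random bits in the whole game is a $2^b$-seed player. The adversary knows the list and fixes the losses without seeing the draw. Let $\alpha_k(\mathcal A)$ be the infimum of the factors $\alpha$ for which $k$-seed players can guarantee $\alpha$-regret $o(T)$. Let $\alpha_k(n)$ be its maximum over all $\mathcal A$ on $n\ge3$ jobs. Throughout,
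$$\lambda=\frac{\ln n}{k},$$
and $c,C$ denote positive absolute constants. We prove the following.

1. **The optimal factor.** For large $n$ and $k\le n^{1/200}$,
$$1+c\min\{1,\sqrt\lambda\}\le\alpha_k(n)\le1+\sqrt{8\lambda}.$$
The upper bound holds for all $n$ and $k$.
2. **The threshold.** For $k=k(n)$, we have $\alpha_k(n)\to2$ exactly when $k/\log n\to0$, and $\alpha_k(n)\to1$ exactly when $k/\log n\to\infty$.
3. **One bit.** For every fixed $k\ge2$, the gain $2-\alpha_k(n)$ is $\Omega(1/\sqrt{\log n})$ and $O(\log\log n/\sqrt{\log n})$.

All the upper bounds come with regret $O(n^2\sqrt T)$. The dependence on $n$ is caused by the constraints, since $\alpha_k(\emptyset)=1+\Theta(1/k)$.

The definition of $\alpha_k$ places no limit on running time, so the lower bounds are unconditional. The rounding procedure behind the first upper bound runs in polynomial time. The full player must also optimize over $K$, and we claim no polynomial time bound for that step under general constraints.

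## 2 Related Research

The algorithm of Fujita et al. [10] runs online gradient descent [21] on a relaxation of $K$ and rounds by sorting. The factor $2$ for such sorting goes back to offline scheduling [11]. Kakade et al. [12] convert offline approximation algorithms into randomized online ones. To our knowledge, the amount of randomness needed in this problem has not been studied.

General results on sparse convex combinations give weaker bounds than ours. Carathéodory's theorem, followed by rounding of the coefficients, gives $\alpha_k(n)\le1+n/k$, which means about $\log_2 n$ bits. Sampling, as in Althöfer [2] and Lipton and Young [16], gives an additive error of order $n\sqrt\lambda$ in each rank. This yields no useful factor, because a mean rank can be as small as $1$. Lower bounds for general convex hulls do not apply directly either, since a player may use any feasible schedule.

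Algorithms whose number of random bits does not grow with the input sequence were introduced by Reingold et al. [19]. Cosson and Massoulié [9] study them for metrical task systems. The closest result in form concerns online bipartite matching. There, $(1\pm o(1))\log\log n$ bits are necessary (Pena and Borodin [18]) and sufficient (Buchbinder et al. [7]) to beat the deterministic ratio by a constant. Our proofs use different methods.

Several of our ingredients have precedents.

- Stein and Wein [20] cut one schedule and complete it with another, and Aslam et al. [4] cut at a random time. Our truncation uses a separate cutoff for each job, with a common random multiplier.
- The one-bit bound applies the structure theorem of Arora et al. [3], as Karakostas [13] did for vertex cover.
- The first lower bound uses a product construction in the spirit of the long-code instances of Bansal and Khot [5].
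- The second is modeled on counting arguments for dimension reduction [1, 14]. It uses an anticoncentration statement of the kind that arises for the Gap-Hamming problem [8].

We use the inequalities of Hoeffding, McDiarmid, Khintchine and Harris, and the Sauer–Shelah lemma, in their standard forms (see, e.g., [6]).

## 3 Online Linear Optimization Algorithm with $k$ Seeds

In this section we reduce the online problem to a rounding problem. Inequalities between vectors are coordinatewise.

Every $p\in K$ satisfies $p_i<p_j$ whenever $i\prec j$. It also satisfies
$$\sum_{i\in S}p_i\ge\frac{|S|(|S|+1)}2\qquad(S\subseteq[n]).\tag{1}$$
Taking $S=\{i:p_i\le p_j\}$ gives
$$|\{i:p_i\le p_j\}|\le2p_j-1.\tag{2}$$
For $g\in\mathbb R^n$, let $\operatorname{rank}(g)$ assign the ranks $1,\dots,n$ in increasing order of $g$, with ties broken by index. Then $\operatorname{rank}(p)$ is feasible, and (2) gives the rounding bound of [10]:
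$$\operatorname{rank}(p)\le\Bigl(2-\frac2{n+1}\Bigr)p.\tag{3}$$

### 3.1 Main Structure

Algorithm 1 replaces the single rounded schedule of [10] by $k$ schedules.

> **Algorithm 1 (Player with $k$ seeds)**
>
> 1. Draw $r\in[k]$ uniformly. Let $p_1$ be a fixed point of $K$.
> 2. For $t=1,\dots,T$:
>    - (a) Round $p_t$ deterministically to $\tau^1_t,\dots,\tau^k_t\in\mathcal S$.
>    - (b) Play $\tau^r_t$ and observe $\ell_t$.
>    - (c) Let $p_{t+1}$ be the Euclidean projection of $p_t-(n/\sqrt T)\ell_t$ onto $K$.

With the best possible rounding, this scheme is optimal among all $k$-seed players.

**Lemma 1.** *For every $\mathcal A$ and $k$,*
$$\alpha_k(\mathcal A)=\max_{p\in K}\ \min_{\tau^1,\dots,\tau^k\in\mathcal S}\ \max_{i\in[n]}\ \frac{\tau^1_i+\dots+\tau^k_i}{k\,p_i}.$$
*This factor is attained with regret at most $2n^2\sqrt T$.*

*Proof.* Denote the right-hand side by $\rho$. The maximum exists by continuity. We have $\rho\ge1$ because all points of $K$ have the same coordinate sum, and $\rho\le2$ by (3).

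The diameter of $K$ is at most $n^{3/2}$, and $\|\ell_t\|_2\le\sqrt n$. The gradient descent bound [21] therefore gives
$$\sum_t p_t\cdot\ell_t\le\min_{\sigma\in\mathcal S}\sum_t\sigma\cdot\ell_t+n^2\sqrt T .$$
The points $p_t$ do not depend on $r$. If step (a) returns schedules with average at most $\rho p_t$, the expected loss at trial $t$ is at most $\rho\,p_t\cdot\ell_t$. This proves the upper bound.

Conversely, let $p$ attain the maximum and fix any $k$-seed player. The losses $\ell_1,\dots,\ell_{t-1}$ determine the average $x_t$ of its $k$ schedules at trial $t$. Some job $i$ has $x_{t,i}\ge\rho p_i$, and we let $\ell_t$ be the $i$th unit vector. The expected total loss is at least $\rho\,p\cdot\sum_t\ell_t$, which is at least $\rho$ times the optimum in hindsight. That optimum is at least $T$. Hence the $\alpha$-regret is at least $(\rho-\alpha)T$ for every $\alpha<\rho$. ∎

Taking $\mathcal A=\emptyset$ and $p=(\frac{n+1}2,\dots,\frac{n+1}2)$ shows, together with (3), that $\alpha_1(n)=2-2/(n+1)$.

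## 4 Implementations of Rounding

Throughout this section we fix $p\in K$ and a random feasible schedule $\sigma$ with $\mathbb E\sigma=p$.

### 4.1 Rounding by Random Truncation

Choosing schedules from the support of $\sigma$ is not enough. For example, give $m$ unconstrained jobs the ranks $1,\dots,m$, and exchange a random one of them with the job of rank $n=m^2$. Each of these jobs has mean rank at most $2m$. Yet any $k$ schedules from the support give one of them average rank at least $m^2/k$.

We therefore first modify $\sigma$. The next lemma gives each rank an exponential tail on the scale of its own mean, at almost no cost in expectation.

**Lemma 2 (Truncation Lemma).** *Let $Z$ be exponentially distributed with rate $\theta>0$ and independent of $\sigma$. Put $g_i=\min\{\sigma_i,Zp_i\}$ and $\tau=\operatorname{rank}(g)$. Then $\tau$ is feasible, and every job $j$ satisfies*
$$\mathbb E\exp(\theta\tau_j/p_j)\le1+\theta e^{2\theta}.$$

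*Proof.* If $i\prec j$, then $\sigma_i<\sigma_j$ and $Zp_i<Zp_j$, so $g_i<g_j$. Thus $\tau$ is feasible.

Fix $j$ and consider the jobs $i$ with $g_i\le g_j$. At most $g_j$ of them have $g_i=\sigma_i$. Each of the others satisfies $Zp_i<\sigma_i$ and $Zp_i\le g_j\le Zp_j$. Write $s_i=\sigma_i/p_i$, so that $\mathbb Es_i=1$. We obtain $\tau_j/p_j\le X+Y$, where
$$X=\min\{s_j,Z\},\qquad Y=\frac1{p_j}\sum_{i:\,p_i\le p_j}\mathbf 1[Z<s_i].$$
By (2), $0\le Y\le2$.

For each fixed $s\ge0$, the exponential density gives
$$\mathbb E\bigl[e^{\theta Z}\mathbf 1[Z<s]\bigr]=\theta s,\qquad \mathbb E\,e^{\theta\min\{s,Z\}}=1+\theta s .$$
Conditioning on $\sigma$, the second identity yields $\mathbb Ee^{\theta X}=1+\theta$. The first identity, with $X\le Z$ and (2), yields $\mathbb E[e^{\theta X}Y]\le2\theta$. By convexity, $e^{\theta Y}\le1+(e^{2\theta}-1)Y/2$. Therefore
$$\mathbb Ee^{\theta(X+Y)}\le1+\theta+\theta(e^{2\theta}-1)=1+\theta e^{2\theta}.\qquad∎$$

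For a fixed value of $\sigma$, the schedule $\tau$ can change only when $Z$ crosses one of the numbers $\sigma_i/p_j$. So we can list the support of $\tau$ and select from it by the usual exponential potential.

> **Algorithm 2 (Rounding)**
>
> Input: $p$, written as a convex combination of $N$ feasible schedules.
>
> 1. Let $\theta=\sqrt{\lambda/2}$. If $\theta>1/4$, return $k$ copies of $\operatorname{rank}(p)$.
> 2. List the at most $N(n^2+1)$ schedules in the support of $\tau$ from Lemma 2.
> 3. For $r=1,\dots,k$, choose $\tau^r$ from the list to minimize $\Phi_r=\sum_j\exp\bigl(\theta(\tau^1_j+\dots+\tau^r_j)/p_j\bigr)$.
> 4. Return $\tau^1,\dots,\tau^k$.

**Theorem 1.** *Algorithm 2 returns $k$ feasible schedules whose average is at most $(1+\sqrt{8\lambda})p$. It uses $O(Nn^3(k+\log n))$ arithmetic operations and exponentiations.*

*Proof.* Note that $\sqrt{8\lambda}=4\theta$. If $\theta>1/4$, then (3) proves the claim. Otherwise put $y=\theta+2\theta^2$. Since $e^x\le1+x+x^2/2+x^3/4$ on $[0,1]$,
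$$1+\theta e^{2\theta}\le1+\theta+2\theta^2+2\theta^3+2\theta^4\le1+y+y^2/2\le e^y .$$
The choice in step 3 is at least as good as an independent copy of $\tau$. Hence $\Phi_r\le e^y\Phi_{r-1}$ by Lemma 2, where $\Phi_0=n$. For every $j$ it follows that
$$\frac{\tau_j^1+\dots+\tau_j^k}{kp_j}\le\frac{\ln\Phi_k}{\theta k}\le\frac\lambda\theta+1+2\theta=1+4\theta .$$
Each listed schedule needs one sort and $k$ evaluations of the potential, which gives the operation count. ∎

Theorem 1 applies to any player that computes an explicit distribution over schedules deterministically from the past losses. It reduces that player to $\lceil8\varepsilon^{-2}\ln n\rceil$ seeds and multiplies its expected loss at each trial by at most $1+\varepsilon$.

### 4.2 Rounding with Few Seeds

Theorem 1 gives nothing new when $k\le8\ln n$. In that range we improve (3) by reordering only the places where it is nearly tight.

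Relabel the jobs so that $p_1\le\dots\le p_n$. The identity schedule is then feasible. Fix $0<\eta\le1/8$, and call $m\in[n]$ *tight* if $p_m\le(1+\eta)m/2$. By (2), a tight $m$ is at least $8$. Its *block* is $B_m=\{i:m/8<i\le m\}$.

For tight $m$ and $i\in B_m$, inequality (1) gives
$$i\Bigl(\frac{(1+\eta)m}2-p_i\Bigr)\le\sum_{j\le m}\Bigl(\frac{(1+\eta)m}2-p_j\Bigr)\le\frac{\eta m^2}2 .$$
Consequently
$$(1-7\eta)\,m/2\le p_i\le(1+\eta)\,m/2\qquad(i\in B_m).\tag{4}$$
An *up-set* of $B_m$ is a set $U\subseteq B_m$ such that $i\in U$, $j\in B_m$ and $i\prec j$ imply $j\in U$.

**Lemma 3.** *Let $\gamma,\delta>0$ satisfy $\gamma\delta\ge8\eta$. Suppose that for each tight $m$ there are up-sets $U_1,\dots,U_k$ of $B_m$, each of size at least $\delta m$, such that every job of $B_m$ lies outside at least $\gamma k$ of them. Then some $k$ feasible schedules have average at most $(2-\eta)p$.*

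*Proof.* Take the largest tight index $m$, then the largest tight index that is at most $m/8$, and so on. Their blocks are disjoint intervals that contain all tight indices. Obtain $\tau^r$ from the identity by moving $U_r$ to the highest ranks within each chosen block, keeping the order inside $U_r$ and inside its complement. This preserves feasibility.

A job $i$ outside the chosen blocks is not tight, so its rank $i$ is less than $2p_i/(1+\eta)$. A job $i$ in a chosen block $B_m$ always has rank at most $m$, and has rank at most $(1-\delta)m$ when $i\notin U_r$. By (4), its average rank is at most
$$(1-8\eta)m\le\frac{2(1-8\eta)}{1-7\eta}\,p_i\le\frac{2p_i}{1+\eta}.$$
Finally, $2/(1+\eta)\le2-\eta$. ∎

We construct the up-sets in two ways. The first uses the following case of the structure theorem of Arora et al. [3] (see also [17]).

> There is $c_0\in(0,1]$ with the following property. Let a metric on $b\ge2$ points embed isometrically in $\ell_1$, have diameter at most $1$, and have average distance at least $1/10$ over all ordered pairs. Then there are two sets of at least $c_0b$ points each, at distance at least $c_0/\sqrt{\ln b}$ from each other.

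**Lemma 4.** *If $k\ge2$, some $k$ feasible schedules have average at most $(2-c/\sqrt{\ln n})p$.*

*Proof.* Put $\eta=c_0/(32\sqrt{\ln n})$ and let $m$ be tight. The block $B_m$ has $b\ge7m/8$ jobs. Give it the $\ell_1$ metric
$$D(i,j)=\mathbb E|\sigma_i-\sigma_j|/(2m).$$
By (4), $D(i,j)\le(p_i+p_j)/(2m)\le1$. Among $b$ distinct integers, the average absolute difference is at least $(b^2-1)/(3b)\ge b/4$. So the average distance is at least $7/64>1/10$.

Take the two sets from the structure theorem, and let $U,U'$ be the up-sets of $B_m$ that they generate. If $i\prec j$ in $B_m$, then (4) gives $D(i,j)=(p_j-p_i)/(2m)\le2\eta$. A job in $U\cap U'$ would thus put the two sets at distance at most $4\eta<c_0/\sqrt{\ln b}$. Hence $U$ and $U'$ are disjoint.

Use each of them at least $\lfloor k/2\rfloor$ times. Lemma 3 then applies with $\gamma=1/3$ and $\delta=7c_0/8$. ∎

The second construction gains a constant as soon as $k$ is any fixed positive multiple of $\ln n$.

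**Lemma 5.** *Some $k$ feasible schedules have average at most $(2-e^{-C(1+\lambda)})p$.*

*Proof.* If $k<144$, then $2/(n+1)\ge1/n\ge e^{-144\lambda}$, so (3) suffices. Otherwise put
$$h=\lceil21\lambda\rceil,\qquad\delta=16^{-9h},\qquad\eta=\delta/72,$$
and let $m$ be tight.

The random set $\{i\in B_m:\sigma_i>3m/4\}$ is an up-set of size at least $m/8$. By (4) and Markov's inequality, it contains a given job with probability at most $3/4$. Draw $10kh\ge210\ln n$ independent copies. By Hoeffding's inequality, a given job lies in more than $8kh$ of them with probability at most $e^{-10kh/200}<1/n$. Fix an outcome in which this happens to no job.

We now form $k$ disjoint groups of $9h$ copies, one group at a time. At each step at least $kh$ copies are unused. Let $f_i$ be the fraction of the unused copies that contain $i$. The average of $f_i$ over $i\in[m]$ is at least $1/8$. If a group is drawn from the unused copies without replacement, its intersection contains $i$ with probability at least
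$$(f_i-9/k)_+^{9h}\ge(f_i-1/16)_+^{9h}.$$
By Jensen's inequality, some group has an intersection of size at least $\delta m$. We choose that group.

The $k$ intersections are up-sets, and each job lies in at most $8kh/(9h)=8k/9$ of them. Lemma 3 applies with $\gamma=1/9$. ∎

### 4.3 Rounding without Precedence Constraints

For comparison, we treat $\mathcal A=\emptyset$. The upper bound below is essentially the theorem of Zuckerman et al. [22] that greedy manipulation of the Borda rule needs at most one extra voter. We include a proof of the form we need.

**Lemma 6.** $1+\frac1{4k}\le\alpha_k(\emptyset)\le1+\frac1k$.

*Proof.* Here $K$ is the permutahedron, which is described by (1) with equality for $S=[n]$. Let $\tau=\operatorname{rank}(p)$. We claim that $2p-\tau\in K$.

Assume that $\tau$ is the identity and fix $S\subseteq[n]$. Let $z_1\ge\dots\ge z_n$ be the increments of the least concave majorant of $j\mapsto|S\cap[j]|$ on $\{0,\dots,n\}$. The contact points divide $[n]$ into intervals. On each interval, $z$ equals the density of $S$ in that interval. Let $\tau'$ reverse each interval.

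Summation by parts gives $p\cdot\mathbf 1_S\ge p\cdot z$, because $p$ is nondecreasing. It also gives $p\cdot z\ge\tau\cdot z$, by (1). Moreover $2\tau\cdot z=(\tau+\tau')\cdot\mathbf 1_S$. Hence
$$(2p-\tau)\cdot\mathbf 1_S\ge\tau'\cdot\mathbf 1_S\ge|S|(|S|+1)/2,$$
with equality for $S=[n]$. This proves the claim.

For $r\ge1$ it follows that $(r+1)p-\tau=(r-1)p+(2p-\tau)\in rK$. Applying this successively for $r=k,\dots,1$ gives $(k+1)p=\tau^1+\dots+\tau^k+p'$ with $p'\in K$. The upper bound follows from Lemma 1.

For the lower bound, take $p=(1+x,2-x,3,\dots,n)$ with $x=1/(2k)$. If all $k$ schedules give job $1$ rank $1$, then job $2$ has average rank at least $2$. Otherwise job $1$ has average rank at least $1+2x$. In both cases the ratio is at least $1+x/2$. ∎

### 4.4 Main Result

Combining Lemma 1 with Theorem 1 and Lemmas 4 and 5 gives our upper bounds.

**Theorem 2.** *For any precedence constraints on $n\ge3$ jobs, there is a $k$-seed player with $\alpha$-regret at most $2n^2\sqrt T$ for each of the following factors:*

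1. $\alpha=1+\sqrt{8\lambda}$;
2. $\alpha=2-e^{-C(1+\lambda)}$;
3. $\alpha=2-c/\sqrt{\ln n}$, *provided that* $k\ge2$.

## 5 Lower Bound

In this section we prove two lower bounds. Both use constraints with only two layers of jobs, which we describe by hypergraphs.

### 5.1 From Hypergraphs to Precedence Constraints

Let $V$ be a finite set with positive weights $\nu$ that sum to $1$. Let $E$ be a family of nonempty subsets of $V$. We record an *ordering* of $V$ by the function $\pi$, where $\pi(v)$ is the total weight of the vertices up to and including $v$. Then
$$\nu(\{v:\pi(v)\le t\})\le t\qquad(t\ge0).\tag{5}$$
For $e\in E$, put $\pi(e)=\max_{v\in e}\pi(v)$.

**Lemma 7.** *Let $M$ be a positive integer such that every $M\nu(v)$ is an integer. Suppose that*

1. *some random ordering has $\mathbb E\pi(e)\le a$ for all $e\in E$, and*
2. *every random ordering with at most $k$ values has $\mathbb E\pi(e)\ge b$ for some $e\in E$.*

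*Then $\alpha_k(n)\ge b/(a+|E|/M)$ for all $n\ge M+|E|$.*

*Proof.* Create $M\nu(v)$ jobs for each vertex $v$, and one job for each edge $e$. Require $i\prec e$ for every job $i$ of a vertex in $e$. Add unconstrained jobs until there are $n$ jobs.

Given an ordering $\pi$, list the vertex jobs in that order. Directly after the jobs of each vertex $v$, insert the edges whose last vertex is $v$. Put the added jobs at the end, and use positions in this list as ranks. The resulting schedule is feasible and has $\sigma_e\le M\pi(e)+|E|$. By condition 1, some $p\in K$ has $p_e\le Ma+|E|$ for all $e$.

Conversely, given a feasible schedule $\sigma$, order the vertices by the largest rank among their jobs. This ordering satisfies $\sigma_e\ge M\pi(e)$. By condition 2, any $k$ feasible schedules give some edge an average rank of at least $Mb$. Lemma 1 completes the proof. ∎

Condition 2 allows unequal probabilities. Both lower bounds therefore also hold when the seed is drawn nonuniformly.

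### 5.2 Fewer than Logarithmically Many Seeds

**Theorem 3.** *If $\lambda\ge2$, then $\alpha_k(n)\ge2-12(\ln\lambda)/\sqrt\lambda$.*

*Proof.* Since $\alpha_k(n)\ge1$, we may assume that $\sqrt\lambda/\ln\lambda>12$. This implies $\ln\lambda>1$. Put
$$q=\lfloor\sqrt\lambda/\ln\lambda\rfloor,\qquad R=\lceil kq^2\ln q\rceil,$$
and let $V=[q]^R$ have uniform weights. Call $y\in V$ *light* if
$$\frac1{R}\sum_{r=1}^R\frac{y_r}q\le\frac12+\frac3{2q}.$$
By Hoeffding's inequality, the points that are not light have total weight at most $e^{-2R/q^2}\le q^{-2k}$. The edges are the boxes $e_y=\{x\in V:x\le y\}$ with $y$ light.

Sorting $V$ by coordinate $r$ gives $\pi(e_y)\le y_r/q$. Choosing $r$ uniformly proves condition 1 of Lemma 7 with $a=\frac12+\frac3{2q}$.

Now take any orderings $\pi_1,\dots,\pi_k$. For each $j$, let $G_j$ consist of the points $y$ such that $\pi_j(x)>1-1/q$ for some $x\le y$. The set $G_j$ is increasing, and has weight at least $1/q$ by (5). By Harris's inequality, increasing sets in a product of chains are positively correlated, so
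$$\nu(G_1\cap\dots\cap G_k)\ge q^{-k}>q^{-2k}.$$
The intersection therefore contains a light point $y$, and $\pi_j(e_y)>1-1/q$ for every $j$. This proves condition 2 with $b=1-1/q$.

Take $M=q^{R+1}$. Then $|E|/M\le1/q$, and
$$\ln(M+|E|)\le(R+2)\ln q\le2kq^2\ln^2q\le k\lambda=\ln n .$$
Lemma 7 gives $\alpha_k(n)\ge2(q-1)/(q+5)=2-12/(q+5)$, which implies the claim. ∎

### 5.3 Tightness of the Rate $\sqrt{(\log n)/k}$

The preceding instance is built from only $O(\log n)$ good orderings, so a player with many seeds can use all of them. We next construct a graph from many more good orderings, and show by counting that no $k$ orderings can replace them.

Let $n$ be large and $k\le n^{1/200}$. Put
$$d=\Bigl\lfloor\frac{\log_2n}{12}\Bigr\rfloor,\quad s=\bigl\lceil10\sqrt{k/d}\,\bigr\rceil,\quad R=4ds^2,\quad\varepsilon=\frac1{2400s},\quad L=\frac{4d}{\varepsilon^2}=2400^2R .$$
We have $s\le11n^{1/400}$, while $e^{d/32}\ge n^{1/300}$ and $2^d\ge n^{1/13}$. So, for large $n$,
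$$R\ge400k,\qquad e^{-d/32}\le\varepsilon/2,\qquad\max\{R,\varepsilon^{-2}\}\le L\le2^d.\tag{6}$$

Let $Q=\{-1,1\}^R$, and call $u,w\in Q$ *neighbors* if $u\cdot w\ge ds/5$. Our graph is bipartite. Its sides $U$ and $W$ are multisets in $Q$, and repeated points count as different vertices. We choose $U$ first.

**Lemma 8.** *There is a multiset $U$ of $2^{3d+2}$ points of $Q$, invariant under negation, with the following property. If $S\subseteq U$ and $|S|\ge\varepsilon|U|$, then at most $e^{-R/8}|Q|$ points of $Q$ have no neighbor in $S$.*

*Proof.* Call a set of $2^d$ points of $Q$ a *cover* if at most $\varepsilon|Q|/2$ points of $Q$ have no neighbor in it. We first show that every $F\subseteq Q$ with $|F|>e^{-R/8}|Q|$ contains a cover.

Hoeffding's inequality gives $\sum_{i<R/4}\binom Ri\le e^{-R/8}2^R$. By the Sauer–Shelah lemma, $F$ shatters a set of $R/4=ds^2$ coordinates. Split these coordinates into $d$ groups of size $s^2$. For each $\xi\in\{-1,1\}^d$, choose $w^\xi\in F$ that equals $\xi_l$ throughout group $l$, for every $l$.

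Let $u\in Q$ be uniform and put $f(u)=\max_\xi u\cdot w^\xi$. Consider the $\xi$ given by the signs of the group sums of $u$. The coordinates of $u$ outside the groups are independent of this $\xi$, so they contribute zero to $\mathbb E[u\cdot w^\xi]$. By Khintchine's inequality, each group contributes at least $s/\sqrt2$. Thus $\mathbb Ef\ge0.7ds$.

Changing one coordinate of $u$ changes $f$ by at most $2$. McDiarmid's inequality gives
$$\Pr[f(u)<ds/5]\le\exp\Bigl(-\frac{(ds/2)^2}{2R}\Bigr)=e^{-d/32}\le\varepsilon/2 .$$
So the points $w^\xi$ form a cover.

Now let $U_0$ consist of $2^{3d+1}$ independent uniform points. For a fixed cover, the probability that at least $\varepsilon|U_0|$ of them have no neighbor in it is at most
$$\exp(-|U_0|\varepsilon^2/2)\le\exp(-2^{2d}).$$
There are at most $2^{R2^d}\le2^{2^{2d}}$ covers. Hence we can fix $U_0$ so that this event occurs for no cover. The negative of a cover is a cover. Therefore, for every cover, fewer than $\varepsilon|U|$ points of the multiset union $U=U_0\cup(-U_0)$ have no neighbor in it.

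Finally, let $|S|\ge\varepsilon|U|$, and let $F$ be the set of points with no neighbor in $S$. By the property just obtained, $F$ contains no cover. So $|F|\le e^{-R/8}|Q|$. ∎

To choose $W$, we need a short description of a mixture of $k$ orderings. A *template* consists of a map $z:U\to\{0,1\}^L$ and a partition of $[L]$ into at most $k$ intervals. Its *patterns* are the strings $y\in\{0,1\}^L$ that are nondecreasing on each interval. For a pattern $y$, define
$$\hat h(u,y)=1-\frac{z(u)\cdot y}L,\qquad m(y)=\frac1{|U|}\sum_{u\in U}\hat h(u,y),\qquad S_y=\{u\in U:\hat h(u,y)\ge m(y)-\varepsilon\}.$$
A point of $Q$ is *exceptional* for the template if, for some pattern $y$, it has no neighbor in $S_y$.

**Lemma 9.** *There is a multiset $W$ of $2^{6d+1}$ points of $Q$, invariant under negation, such that for every template at most $\varepsilon|W|$ of its points are exceptional.*

*Proof.* Fix a template. An interval of length $l$ carries $l+1$ nondecreasing strings. By the inequality of arithmetic and geometric means, there are at most $(1+L/k)^k$ patterns. This expression increases with $k$, and $k\le R/400$. So the number of patterns is at most
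$$(1+400\cdot2400^2)^{R/400}\le e^{R/16}.$$

Each pattern has $|S_y|\ge\varepsilon|U|$. Indeed, $S_y=U$ if $m(y)\le\varepsilon$. Otherwise $0\le\hat h\le1$ gives $m(y)\le|S_y|/|U|+m(y)-\varepsilon$. By Lemma 8 and (6), the fraction of exceptional points in $Q$ is at most $e^{R/16}e^{-R/8}\le\varepsilon/2$.

Let $W_0$ consist of $2^{6d}$ independent uniform points. More than $\varepsilon|W_0|$ of them are exceptional with probability at most $\exp(-2^{5d-1})$, and the same holds for $-W_0$. There are at most $2^{L(|U|+1)}\le2^{2^{4d+3}}$ templates. By a union bound, $W=W_0\cup(-W_0)$ has the required property with positive probability. ∎

**Theorem 4.** *For all sufficiently large $n$ and all $k\le n^{1/200}$,*
$$\alpha_k(n)\ge1+c\min\{1,\sqrt\lambda\}.$$

*Proof.* Let $V$ be the disjoint union of $U$ and $W$. Give each side total weight $1/2$, spread evenly. The edges are the pairs of neighbors $u\in U$, $w\in W$. We verify the two conditions of Lemma 7.

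*Condition 1.* Choose a coordinate $r$ uniformly and split $V$ by its sign. Both halves have weight $1/2$, by invariance under negation. Place a uniformly chosen half first, and order each half uniformly at random.

Fix an edge $\{u,w\}$. Apart from a term of at most $\nu(u)+\nu(w)\le\varepsilon$, the conditional expectation of $\pi(\{u,w\})$ is at most

- $1/3$ if both ends lie in the first half,
- $5/6$ if both ends lie in the second half,
- $3/4$ if the ends are separated.

Averaging over the order of the halves gives $\frac23-\frac{u_rw_r}{12}$. Since $u\cdot w/R\ge1/(20s)=120\varepsilon$, averaging over $r$ proves condition 1 with $a=\frac23-9\varepsilon$.

*Condition 2.* Let $\pi$ be a random ordering with at most $k$ values. Let $t\in[0,1]$ be uniform and independent of $\pi$, and put $I=\{v:\pi(v)\le t\}$. For all $u\in U$ and $w\in W$, adjacent or not, define
$$h(u,w)=\mathbb E\max\{\pi(u),\pi(w)\}=1-\Pr[u,w\in I].$$
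By (5), the fractions of $U$ and of $W$ that lie in $I$ have sum at most $2t$, and hence product at most $t^2$. So the average of $h$ over $U\times W$ is at least $1-\int_0^1t^2\,dt=2/3$.

Draw $L$ independent copies of $(\pi,t)$. Let $z(v)\in\{0,1\}^L$ record which of the resulting sets $I$ contain $v$. We have
$$2|U||W|e^{-2L\varepsilon^2}=2^{9d+4}e^{-8d}<1 .$$
By Hoeffding's inequality, we can therefore fix an outcome with
$$\Bigl|h(u,w)-\Bigl(1-\frac{z(u)\cdot z(w)}L\Bigr)\Bigr|\le\varepsilon\qquad(u\in U,\ w\in W).\tag{7}$$
Group the copies by their value of $\pi$, and sort each group by $t$. These groups and the restriction of $z$ to $U$ form a template, and every $z(w)$ is one of its patterns.

By (7), the average of $m(z(w))$ over $W$ is at least $\frac23-\varepsilon$. By Lemma 9, the exceptional points contribute at most $\varepsilon$ to this average. So some non-exceptional $w\in W$ has $m(z(w))\ge\frac23-2\varepsilon$. This $w$ has a neighbor $u\in S_{z(w)}$. The definition of $S_{z(w)}$ and (7) give $h(u,w)\ge\frac23-4\varepsilon$. This proves condition 2 with $b=\frac23-4\varepsilon$.

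Take $M=2^{11d}$. Every $M\nu(v)$ is an integer. Since $|E|\le2^{9d+3}$, we also have $|E|/M\le\varepsilon$ and $M+|E|\le2^{12d}\le n$. Lemma 7 yields
$$\alpha_k(n)\ge\frac{2/3-4\varepsilon}{2/3-8\varepsilon}\ge1+6\varepsilon=1+\frac1{400s}.$$
The theorem follows because $s=O(\max\{1,\lambda^{-1/2}\})$. ∎

We can now answer the question from the introduction.

**Corollary 1.**

1. *For large $n$ and $n^{-1/500}\le\varepsilon\le1/2$, the least number of random bits that guarantees sublinear $(1+\varepsilon)$-regret for all constraints on $n$ jobs is $\log_2\ln n+2\log_2(1/\varepsilon)\pm O(1)$.*
2. *For $k=k(n)$, we have $\alpha_k(n)\to2$ if and only if $k/\ln n\to0$, and $\alpha_k(n)\to1$ if and only if $k/\ln n\to\infty$.*
3. *For fixed $k\ge2$, the difference $2-\alpha_k(n)$ is $\Omega(1/\sqrt{\ln n})$ and $O(\ln\ln n/\sqrt{\ln n})$.*

*Proof.* For part 1, any $k\ge8\varepsilon^{-2}\ln n$ suffices by Theorem 2. Conversely, suppose that $\alpha_k(n)\le1+\varepsilon$. If $k>n^{1/200}$, then already $k\ge\varepsilon^{-2}\ln n$. Otherwise Theorem 3 gives $\lambda=O(1)$, and then Theorem 4 gives $\lambda=O(\varepsilon^2)$.

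For part 2, Theorem 3 shows that $\alpha_k(n)\to2$ if $\lambda\to\infty$. Theorem 2(2) keeps $\alpha_k(n)$ away from $2$ along any subsequence on which $\lambda$ is bounded. Likewise, Theorem 2(1) shows that $\alpha_k(n)\to1$ if $\lambda\to0$. Theorem 4 keeps it away from $1$ along any subsequence on which $k=O(\ln n)$.

Part 3 follows from Theorem 2(3) and Theorem 3. ∎

## 6 Conclusion

We have determined, up to an additive constant, the number of random bits needed to come within a factor $1+\varepsilon$ of the best fixed schedule. Any constant improvement on the deterministic factor $2$ requires $\log_2\log n-O(1)$ bits in the worst case. A constant number of further bits reaches any fixed factor above $1$.

Two questions remain open. Our bounds on $2-\alpha_k(n)$ do not match when $k=o(\log n)$: they differ by a factor $O(\log\log n)$ for fixed $k\ge2$, and the gap can be larger when $k$ grows. We also do not know whether a polynomial-time player with a single random bit can attain the factor $2-\Omega(1/\sqrt{\log n})$.
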